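# Robust Online Learning via Regret Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online learner is robust if it has low regret on the good data points, whatever an adversary does to the others. The main result of Tiedemann's thesis [15] is that any base learner with regret $O(\sqrt T)$ can be made robust. If the good data points form $J$ intervals, then robust regret $O(\ln T\sqrt{JT})$ is achievable with logarithmic computational overhead, even when the outliers are unbounded and their number is unknown.

The existing proof rests on strongly adaptive regret, which controls each interval separately. We give a short, self-contained proof that controls only the total. We combine copies of the base learner by regret matching, bound the sum of their squared weights, and apply the Cauchy–Schwarz inequality. The proof uses no step sizes, priors, estimates of exponentials or logarithms, or geometric series.

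We also show that a weighted version of the argument gives sublinear robust regret for any $o(T)$ number of outliers.

## 1 Introduction

A single corrupted data point can ruin all later predictions of an online learning algorithm. Tiedemann [15] therefore proposed *robust regret*, which counts only the uncorrupted rounds. The main result of that thesis, developed in its sections 4.4, 5.3 and 5.4, is a meta algorithm that achieves

$$\text{Robust-Regret}_T\le C\ln T\sqrt{JT}, \tag{1}$$

where $J$ is the number of intervals into which the outliers cut the good data. The result has four further features:

- The base learner is a black box that needs to work only on good data.
- Only the losses of the good data points need to be bounded.
- Neither $T$, $J$ nor the number of outliers is known in advance.
- Only $O(\log t)$ copies of the base learner run at time $t$.

We prove (1) with all four features. We use the same copies of the base learner as [15], but a different rule for weighting them. The rule printed in [15] needs some modification in any case, because an unbounded outlier can make its weights negative (appendix B).

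### Adaptive Regret

Combining restarted copies of a base learner is the approach of Hazan and Seshadhri [8]. Daniely, Gonen and Shalev-Shwartz [4] run one copy per dyadic interval and obtain regret $O(\ln T\sqrt{|I|})$ on every interval $I$. The proof of (1) in [15] sums this bound over the good intervals. Jun et al. [10] improve $\ln T$ to $\sqrt{\ln T}$ by coin betting, with a longer analysis.

The shortest earlier route to (1) that we know is the one through [4]. Table 1 compares it with ours.

| Step | Proof in [4] and [15] | This paper |
|---|---|---|
| Tuning | a step size and an initial weight for each copy | none |
| Potential | sum of the weights | sum of the squared weights |
| From weights to regret | take logarithms, use $\ln(1+x)\ge x-x^2$, balance the step size | the weight itself bounds the regret |
| Covering an interval | two sequences of geometrically changing lengths | count the pieces |
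| Summation | geometric series, then Jensen's inequality | Cauchy–Schwarz |

Table 1: The steps in the two proofs of (1).

### Filtering and Switching Regret

Later work bounds robust regret in terms of the number $k$ of outliers. Van Erven et al. [5] filter large gradients and obtain the rate $\sqrt T+k$ when $k$ is known, without knowing the range of the good gradients. Zhang and Cutkosky [16] obtain bounds of a similar form for corrupted gradients on unbounded domains. These rates are better than (1) for scattered outliers, but they do not imply it. For one burst of $T/2$ outliers they are linear in $T$, whereas (1) is $O(\sqrt T\ln T)$.

Pasteris et al. [12] obtain optimal switching regret for every partition of the whole data stream. This does not imply (1) either: the regret on a corrupted segment can be negative, so such segments cannot be dropped from the sum.

### Regret Matching

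Our tools are classical. Regret matching is due to Hart and Mas-Colell [7], and its quadratic potential to Blackwell [1]. We use Tammelin's variant [14], which keeps the weights nonnegative. Experts that are active only in some rounds are studied in [6, 2], and Blackwell-type arguments are applied to them in [11, 3]. The dyadic intervals are those of [4], and truncation of unbounded losses is mentioned in [10].

Applying Cauchy–Schwarz to a dyadic decomposition is the device behind the Rademacher–Menshov inequality [13]. A related quadratic norm is used for dynamic regret in [9]. Our contribution is the observation that these tools prove (1) directly, without strong adaptivity. We are not aware of an earlier proof along these lines.

### Outline

Section 2 contains the framework, the algorithm and the complete proof of (1). In section 3 we consider how many outliers can be tolerated. The proof of (1) does not depend on section 3 or on the appendices.

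## 2 Robust Online Learning

In this section we fix the assumptions, describe the meta algorithm and prove its regret bound.

### 2.1 Framework

Let $\mathcal H$ be a convex set. In round $t=1,2,\dots$ the player chooses $h_t\in\mathcal H$ and then receives a loss function $f_t:\mathcal H\to\mathbb R$.

**Definition 2.1.** (Contaminated data stream)
Each round is either *good* or an *outlier*, and the player is never told which. In a good round, $f_t$ is convex with values in $[0,1]$. In an outlier round, $f_t$ is arbitrary.

This covers both contamination models of [15], which only add restrictions on how many outliers occur and when.

**Definition 2.2.** (Robust regret [15])
If $\mathcal I$ is the set of good rounds in $\{1,\dots,T\}$, then

$$\text{Robust-Regret}_T(\mathcal H,\mathcal I)=\sup_{u\in\mathcal H}\sum_{t\in\mathcal I}\big(f_t(h_t)-f_t(u)\big).$$

**Definition 2.3.** (Base learner)
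A base learner with constant $c\ge0$ is an online algorithm that always plays points of $\mathcal H$ and has the following guarantee. If a fresh copy is run on an interval $B$ consisting of good rounds, then its decisions $h_t^B$ satisfy

$$\sum_{t\in B}\big(f_t(h_t^B)-f_t(u)\big)\le c\sqrt{|B|}\qquad\text{for all }u\in\mathcal H. \tag{2}$$

The copy may be told $|B|$ in advance. It needs no regret guarantee once it has seen an outlier, and the meta algorithm does not need to know $c$. An example is projected online gradient descent, when $\mathcal H\subset\mathbb R^d$ is compact and the good gradients are bounded.

### 2.2 Robust Online Learning via Regret Matching

A *block* is an interval of rounds of the form

$$[\,q2^j,\ (q+1)2^j-1\,]\qquad\text{with integers } q\ge1,\ j\ge0.$$

Any two blocks are nested or disjoint. Round $t$ lies in exactly one block of each length $2^j\le t$ and in no longer block. It therefore lies in $m_t=\lfloor\log_2t\rfloor+1$ blocks. We write $\sum_{B\ni t}$ for a sum over these blocks.

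---

**Algorithm 1:** Robust Regret Matching

**for** $t=1,2,\dots$ **do**

1. For each block $B$ that begins at $t$, start a fresh copy of the base learner with weight $w_t^B=0$.
2. For each $B\ni t$, let $p_t^B=w_t^B/\sum_{A\ni t}w_t^A$. If the denominator is zero, let $p_t^B=1/m_t$.
3. Obtain the decisions $h_t^B$ of these copies and play $h_t=\sum_{B\ni t}p_t^Bh_t^B$.
4. Receive $f_t$ and pass it to these copies. Let $\ell_t^B$ be the value $f_t(h_t^B)$ truncated to $[0,1]$.
5. For each $B\ni t$, set
$$r_t^B=\sum_{A\ni t}p_t^A\ell_t^A-\ell_t^B,\qquad w_{t+1}^B=\max\{0,\ w_t^B+r_t^B\}.$$

---

In the analysis, a block has weight zero before it begins and keeps its last weight after it ends.

**Theorem 2.1.** (Robust Regret Bound for Algorithm 1)
Let $T\ge1$ and $m=\lfloor\log_2T\rfloor+1$. For any disjoint intervals $I_1,\dots,I_J\subseteq\{1,\dots,T\}$ of good rounds and any $u_1,\dots,u_J\in\mathcal H$, algorithm 1 satisfies

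$$\sum_{i=1}^J\sum_{t\in I_i}\big(f_t(h_t)-f_t(u_i)\big)\le\big(m+c\sqrt m\big)\sqrt{2JT}. \tag{3}$$

*Proof.* **The weights are small.** In every round, good or not, $|r_t^B|\le1$ and $\sum_{B\ni t}p_t^Br_t^B=0$. The weights $w_t^B$ are a common multiple of the $p_t^B$, so also $\sum_{B\ni t}w_t^Br_t^B=0$. Hence, for $t\le T$,

$$\sum_{B\ni t}(w_{t+1}^B)^2\le\sum_{B\ni t}(w_t^B+r_t^B)^2=\sum_{B\ni t}(w_t^B)^2+\sum_{B\ni t}(r_t^B)^2\le\sum_{B\ni t}(w_t^B)^2+m.$$

No other weight changes in round $t$, and all weights start at zero. The sum over all blocks therefore satisfies

$$\sum_B(w_{T+1}^B)^2\le mT. \tag{4}$$

**Few blocks cover the good intervals.** Single rounds are blocks, so the maximal blocks contained in $I_i$ partition $I_i$. At most two of them have any given length. Indeed, if there were three, both equally long neighbours of the middle one would lie in $I_i$. Together with one of these neighbours it would form a larger block, contradicting maximality. There are at most $m$ possible lengths, so the collection $\mathcal P$ of these blocks, over all $i$, has

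$$|\mathcal P|\le2Jm. \tag{5}$$

**The weights bound the regret.** Let $B\in\mathcal P$ lie in $I_i$. Every $t\in B$ is good, so truncation has no effect, and convexity gives

$$f_t(h_t)-f_t(h_t^B)\le r_t^B\le w_{t+1}^B-w_t^B.$$

Summing over $t\in B$ and adding (2), we get

$$\sum_{t\in B}\big(f_t(h_t)-f_t(u_i)\big)\le w_{T+1}^B+c\sqrt{|B|}. \tag{6}$$

We now sum (6) over $\mathcal P$. By Cauchy–Schwarz, (4), (5) and $\sum_{B\in\mathcal P}|B|\le T$, the left side of (3) is at most

$$\sqrt{|\mathcal P|}\left(\sqrt{\sum_{B\in\mathcal P}(w_{T+1}^B)^2}+c\sqrt{\sum_{B\in\mathcal P}|B|}\right)\le\sqrt{2Jm}\,\big(\sqrt{mT}+c\sqrt T\big).\qquad\square$$

To obtain (1), let $I_1,\dots,I_J$ be the maximal intervals of good rounds and take all $u_i$ equal. For $T\ge2$ we have $\sqrt2\,m\le5\ln T$, so

$$\text{Robust-Regret}_T(\mathcal H,\mathcal I)\le5(1+c)\ln T\sqrt{JT}.$$

With at most $\epsilon T$ outliers, $J\le\epsilon T+1$.

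**Remark.** (Randomized decisions)
Convexity of the losses is used only to bound $f_t(h_t)$ by $\sum_{B\ni t}p_t^Bf_t(h_t^B)$. If the player instead follows copy $B$ with probability $p_t^B$, as in the experiments of [15], this sum is exactly the expected loss. For a data stream fixed in advance, (3) then holds in expectation without convexity. Taking expectations in (6) likewise covers randomized base learners that satisfy (2) in expectation.

**Remark.** (Adaptive regret)
Taking $J=1$ and $T=s$ gives regret $O(\sqrt s\ln s)$ on any good interval that ends at time $s$. This recovers the adaptive regret rates that [15] draws from its theorems 5.1 and 5.2, whose algorithms run $t$ copies at time $t$.

#### Computational Complexity

Round $t$ involves $m_t$ copies of the base learner, one loss evaluation per copy and one weighted average. A copy and its weight can be discarded when its block ends. If a base learner step and a loss evaluation each take time $O(d)$ on $\mathcal H\subseteq\mathbb R^d$, the total time is $O(dT\log T)$, as in [15].

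## 3 Robustness to Any Sublinear Number of Outliers

The thesis concludes from (1) that $o(T)$ outliers can be handled. Strictly speaking, the right side of (1) is sublinear only when $J=o(T/\ln^2T)$. A small change to algorithm 1 closes this gap.

On a block $B=[q2^j,(q+1)2^j-1]$, the number $m_t$ has the constant value $j+\lfloor\log_2q\rfloor+1$. We call this value $m_B$ and set

$$a_B=\frac1{m_B}+\frac1{\sqrt{|B|}}.$$

The *weighted* version of algorithm 1 takes $p_t^B$ proportional to $a_Bw_t^B$ in line 2 and is otherwise unchanged.

**Theorem 3.1.** (Robust Regret Bound for the Weighted Algorithm)
In the setting of theorem 2.1, the weighted algorithm satisfies

$$\sum_{i=1}^J\sum_{t\in I_i}\big(f_t(h_t)-f_t(u_i)\big)\le7c\sqrt{JT}+\min\Big\{m\sqrt{10JT},\ 6J^{1/4}T^{3/4}\Big\}.$$

Appendix A contains the proof. The first term of the minimum gives (1) again. The second shows that the same algorithm has robust regret $o(T)$ whenever $J=o(T)$, and in particular whenever there are $o(T)$ outliers. A linear number of outliers cannot be tolerated in general, since $k$ outliers can force robust regret $\Omega(k)$ for any algorithm, even with bounded linear losses [5].

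## 4 Conclusion

We proved the robust regret bound of [15] from a sum of squares, a count of dyadic blocks and the Cauchy–Schwarz inequality. The outliers need no separate treatment, because the bound on the sum of squares holds for arbitrary truncated losses.

The proof is short because robust regret asks only for a total over the good intervals. We do not claim that algorithm 1 is strongly adaptive, or that it attains the smaller logarithmic factor of [10]. Neither property is needed for (1).

## A Robust Regret Bound for the Weighted Algorithm

*Proof of theorem 3.1.* The weighted choice of $p_t^B$ gives $\sum_{B\ni t}a_Bw_t^Br_t^B=0$. Expanding the squares as before shows that $\sum_Ba_B(w_t^B)^2$ increases in round $t$ by at most

$$\sum_{B\ni t}a_B\le1+\sum_{j\ge0}2^{-j/2}=3+\sqrt2<5.$$

Hence $\sum_Ba_B(w_{T+1}^B)^2\le5T$.

The collection $\mathcal P$ and the bounds (5) and (6) do not depend on how the probabilities $p_t^B$ are chosen. Within $I_i$, the collection has at most two blocks of each length, and none is longer than $|I_i|$. Therefore

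$$\sum_{B\in\mathcal P}\sqrt{|B|}\le\sum_{i=1}^J2\sqrt{|I_i|}\sum_{j\ge0}2^{-j/2}\le7\sum_{i=1}^J\sqrt{|I_i|}\le7\sqrt{JT}. \tag{7}$$

For $B\in\mathcal P$ we have $1/a_B\le\min\{m,\sqrt{|B|}\}$. By Cauchy–Schwarz, (5) and (7),

$$\begin{aligned}
\sum_{B\in\mathcal P}w_{T+1}^B&\le\sqrt{\sum_{B\in\mathcal P}a_B(w_{T+1}^B)^2}\ \sqrt{\sum_{B\in\mathcal P}\frac1{a_B}}\\
&\le\sqrt{5T\min\big\{2Jm^2,\ 7\sqrt{JT}\big\}}\\
&\le\min\big\{m\sqrt{10JT},\ 6J^{1/4}T^{3/4}\big\}.
\end{aligned}$$

The theorem follows by summing (6) over $\mathcal P$ and inserting this bound and (7). $\square$

## B Negative Weights without Truncation

Algorithm 7 of [15] gives block $B$ the initial weight and step size $\eta_B=\min\{1/2,1/\sqrt{|B|}\}$. It follows a copy drawn in proportion to the weights. It then multiplies each weight by $1+\eta_B\mathcal R_t^B$, where $\mathcal R_t^B$ is the player's loss minus the loss of copy $B$. The following example shows that one outlier can make this rule undefined.

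Let $\mathcal H=[0,1]$, and let the base learner be projected gradient descent with starting point $0$ and first step size $1$. Take $f_4(h)=1-h$. All copies running in round 4 are new and play $0$, so their weights do not change.

In round 5 the blocks $[5,5]$, $[4,5]$ and $[4,7]$ each have weight $1/2$, and their copies play $0$, $1$ and $1$. Let this round be the outlier $f_5(h)=12h$. With probability $1/3$ the player follows the first copy, and the weight of $[4,7]$ becomes

$$\tfrac12\big(1-\tfrac12\cdot12\big)=-\tfrac52.$$

The weights in round 6 are then $1/2$, $1/2$ and $-5/2$, which do not normalize to a probability distribution. Truncating the losses, as in line 4 of algorithm 1, removes this problem.
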